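# A Short Analysis of Local Search for the Prize-Collecting τ-Color Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *prize-collecting τ-color median* problem, the facilities have τ types, each type has its own budget, and every client pays either a penalty or its distance to the nearest open facility. Zhang, Guo, and Huang showed that local search with up to 2τ swaps per type has approximation ratio 4τ + 1. We give a short, self-contained proof of their theorem. We pair the facilities of the local optimum with optimal facilities of the same type so that the resulting nearest-facility graph has as many cycles as possible. The swaps and their weights can then be read off this graph. The proof also shows that τ + 1 swaps per type suffice.

**Keywords:** Clustering · Approximation · Local search

## 1 Introduction

The $k$-median problem asks for $k$ facilities that minimize the total distance from the clients to their nearest open facilities. In the *τ-color median* problem, there are τ types of facilities and a separate budget for each type. The case τ = 2 is the *red-blue median* problem of Hajiaghayi *et al.* [7]. In the *prize-collecting* versions, which follow the model of Charikar *et al.* [3], a client may pay a penalty instead of being connected.

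Hajiaghayi *et al.* [7] obtained a constant ratio for red-blue median by local search, and Friggstad and Zhang [4] obtained $5+\epsilon$ in the absence of penalties. For any number of types, with penalties, LP-rounding gave the ratios 360 [8] and then 24 [9]. Zhang, Guo, and Huang [10] proved that local search achieves $4\tau+1+\epsilon$ for constant τ, and hence $9+\epsilon$ for prize-collecting red-blue median. Their work has a journal version [11], and a variant with lower bounds in place of budgets was studied in [12]. We have not had access to the full texts of these two papers, and our comparisons refer to [10].

The analysis in [10] has three sources of difficulty.

1). The swaps must respect all the budgets. They are assembled from "almost-feasible" pairs by a procedure with six loops, which must be shown to use every facility and to keep every swap small.

2). Some swaps contribute terms of the wrong sign. These are cancelled by arranging the swaps in layers, which requires an auxiliary graph on the types, a proof that it is acyclic, and a check of the layers against the procedure.

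3). The bound for each swap separates the clients according to which of the two solutions penalizes them.

We replace the first two steps by one exchange argument, and avoid the third by truncating distances.

### 1.1 Our Results

A *$q$-local optimum* is a solution that cannot be improved by swapping at most $q$ facilities of each type.

**Theorem 1.** *For every $q\ge\tau+1$, a $q$-local optimum of the prize-collecting τ-color median problem costs at most $4\tau+1$ times the optimum.*

Since $2\tau\ge\tau+1$, this contains the main theorem of [10], which is the case $q=2\tau$. We also prove its algorithmic form.

**Theorem 2.** *For constant τ and any $\epsilon>0$, the prize-collecting τ-color median problem has a $(4\tau+1+\epsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\epsilon$.*

### 1.2 Our Techniques

Give each facility $i$ of the local optimum its own optimal partner $\pi(i)$ of the same type. Replacing any set of facilities by their partners then respects the budgets. Draw an arc from $i$ to the facility of the local optimum nearest to $\pi(i)$. Our new step is to choose π so that this graph has the most cycles. No type can then repeat on a cycle, or on a path that avoids the cycles, because exchanging two partners would create another cycle. This one fact bounds both the sizes of the swaps and their weights by τ + 1.

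The other ingredients are known, and we prove what we need of them. Ahmadian *et al.* [1] decompose a graph of this kind into paths and cycles for mobile facility location, where the pairing comes with the two solutions. The nearest-facility map φ and the bound in Lemma 3(c) come from Gupta and Tangwongsan [6]. The fallback facility η and the bound in Lemma 3(d) are as in [7]; see also [4, Lemmas 4 and 5]. Cancelling the unwanted terms with weights $1,\dots,\tau+1$ is the idea of [10]. Treating a penalty as a truncation of the metric appears, for a uniform penalty, in Guo *et al.* [5].

## 2 Preliminaries

**Definition 1 (prize-collecting τ-color median).** *An instance consists of clients $\mathcal C$ and disjoint facility sets $\mathcal F^1,\dots,\mathcal F^\tau$ in a space with metric $d$, budgets $1\le k_t\le|\mathcal F^t|$, and a penalty $p(j)\ge0$ for each client $j$. The task is to choose a set $\mathcal X$ with at most $k_t$ facilities from each $\mathcal F^t$ that minimizes*

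$$\Phi(\mathcal X)=\sum_{j\in\mathcal C}\min\{d(j,\mathcal X),\,p(j)\}.$$

The facilities of $\mathcal F^t$ have *type* $t$. Write $\mathcal F=\bigcup_t\mathcal F^t$ and $k=\sum_t k_t$, and let $OPT$ be the minimum cost. A solution is *feasible* if it has exactly $k_t$ facilities of each type $t$. Opening more facilities never raises the cost, so some feasible solution is optimal. A *$q$-neighbor* of a feasible solution $\mathcal S$ is a feasible solution $\mathcal X$ with $|(\mathcal X\setminus\mathcal S)\cap\mathcal F^t|\le q$ for all $t$.

> **Algorithm 1: Local search with parameter $q$**
>
> 1. Start from any feasible solution $\mathcal S$.
> 2. While some $q$-neighbor $\mathcal X$ of $\mathcal S$ has $\Phi(\mathcal X)<\Phi(\mathcal S)$, replace $\mathcal S$ by $\mathcal X$.
> 3. Return $\mathcal S$.

For each client $j$, define

$$d_j(x,y)=\min\{d(x,y),\,p(j)\}.$$

Then $\Phi(\mathcal X)=\sum_j d_j(j,\mathcal X)$. Each $d_j$ satisfies the triangle inequality, and $d(x,y)\le d(x',y')$ implies $d_j(x,y)\le d_j(x',y')$.

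## 3 Analysis

Let $\mathcal S$ be any feasible solution and let $\mathcal O$ be a feasible optimal solution. They need not be disjoint. For $o\in\mathcal O$, let $\varphi(o)$ be a facility of $\mathcal S$ nearest to $o$. For $v\in\varphi(\mathcal O)$, let $\eta(v)$ be a facility of $\varphi^{-1}(v)$ nearest to $v$. Throughout, "nearest" refers to $d$, with ties broken arbitrarily.

### 3.1 A Set of Swaps

A type-preserving bijection $\pi:\mathcal S\to\mathcal O$ defines a map $f=\varphi\circ\pi$ on $\mathcal S$, and thus a directed graph $G$ on $\mathcal S$ with arcs $i\to f(i)$. A loop counts as a cycle. Every vertex has out-degree one, so the cycles are vertex-disjoint, and following the arcs from any vertex leads to a cycle. Call a vertex *cyclic* if it lies on a cycle.

**Fix π so that $G$ has as many cycles as possible.**

**Lemma 1.** *The vertices of a cycle of $G$ have distinct types. So do the vertices of a directed path that has no cyclic vertex.*

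*Proof.* Suppose that such a cycle or path contains a subpath $u\to f(u)\to\dots\to v$, where $u\ne v$ have the same type. Exchange $\pi(u)$ and $\pi(v)$. The bijection still preserves types. The only change in $G$ is that the arcs leaving $u$ and $v$ become $u\to f(v)$ and $v\to f(u)$, where $f$ denotes the original map. Hence the segment from $f(u)$ to $v$ closes into a cycle.

In the case of a path, no old cycle contains $u$ or $v$, so all old cycles survive. In the case of a cycle, the remaining segment from $f(v)$ to $u$ also closes, so this cycle splits in two and the others survive. In both cases the number of cycles grows, a contradiction. □

*Keep* the arc $i\to f(i)$ if it lies on a cycle or if $\pi(i)=\eta(f(i))$, and *cut* it otherwise. Let $\mathbb A$ be the partition of $\mathcal S$ into the connected components formed by the kept arcs, ignoring directions.

Each $A\in\mathbb A$ gives a swap that closes $A$ and opens $\pi(A)$. The set $(\mathcal S\setminus A)\cup\pi(A)$ has at most $k_t$ facilities of each type $t$. If it has fewer, because $\pi(A)$ meets $\mathcal S\setminus A$, we reopen facilities of $A$ to fill the budgets. Denote the resulting feasible solution by $\mathcal S_A$.

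**Lemma 2.** *For each $A\in\mathbb A$, the solution $\mathcal S_A$ is a $(\tau+1)$-neighbor of $\mathcal S$.*

*Proof.* Apart from cycle arcs, at most one kept arc enters any vertex $v$, namely the arc from $\pi^{-1}(\eta(v))$. So $A$ is either a directed path of non-cyclic vertices, or a cycle with at most one such path attached to each of its vertices. By Lemma 1, a cycle has at most τ vertices. Thus $A$ consists of at most τ + 1 pieces, and by Lemma 1 again no type repeats within a piece. Hence $A$ has at most τ + 1 facilities of each type. The same holds for $\pi(A)$, which contains $\mathcal S_A\setminus\mathcal S$. □

### 3.2 The Cost Increase of a Client

Fix a client $j$, and let $s$ and $o$ be its nearest facilities in $\mathcal S$ and $\mathcal O$. Its costs in these solutions, penalties included, are $S_j=d_j(j,s)$ and $O_j=d_j(j,o)$. For $A\in\mathbb A$, let

$$\Delta_j(A)=d_j(j,\mathcal S_A)-S_j.$$

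**Lemma 3.** *The following hold for each $A\in\mathbb A$.*

- *(a) If $s\notin A$, then $\Delta_j(A)\le0$.*
- *(b) If $o\in\pi(A)$, then $\Delta_j(A)\le O_j-S_j$.*
- *(c) If $\varphi(o)\notin A$, then $\Delta_j(A)\le 2O_j$.*
- *(d) If $\varphi(o)\in A$, then $\Delta_j(A)\le 3O_j+S_j$.*

*Proof.* In (a) we have $s\in\mathcal S_A$, and in (b) we have $o\in\mathcal S_A$. For the other two parts, put $v=\varphi(o)$. The definitions of η and φ give

$$d_j(v,\eta(v))\le d_j(v,o)\le d_j(s,o)\le S_j+O_j.$$

By the triangle inequality, $d_j(j,v)\le2O_j+S_j$ and $d_j(j,\eta(v))\le3O_j+2S_j$. If $v\notin A$, then $v\in\mathcal S_A$, which proves (c). If $v\in A$, then $\pi^{-1}(\eta(v))\in A$ as well, since its arc into $v$ is kept. So $\eta(v)\in\mathcal S_A$, which proves (d). □

### 3.3 Weights of the Swaps

For $i\in\mathcal S$, follow the arcs of $G$ from $i$ up to the first cyclic vertex, and let $w(i)$ be one plus the number of cut arcs traversed. By Lemma 1, this path has at most τ non-cyclic vertices, and so at most τ arcs. Therefore

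$$1\le w(i)\le\tau+1. \tag{1}$$

We have $w(i)=w(f(i))$ if the arc $i\to f(i)$ is kept, and $w(i)=w(f(i))+1$ if it is cut. Thus $w$ takes a single value $w(A)$ on each $A\in\mathbb A$. Moreover, for distinct $A,B\in\mathbb A$,

$$o\in\pi(B)\ \text{ and }\ \varphi(o)\in A\quad\Longrightarrow\quad w(B)=w(A)+1, \tag{2}$$

because the arc $\pi^{-1}(o)\to\varphi(o)$ goes from $B$ to $A$ and must be cut.

### 3.4 Bounding the Cost of the Local Optimum

**Lemma 4.** *Every client $j$ satisfies $\sum_{K\in\mathbb A}w(K)\Delta_j(K)\le(4\tau+1)O_j-S_j$.*

*Proof.* Take $s$ and $o$ as in Sect. 3.2, and let $A,B\in\mathbb A$ be such that $s\in A$ and $o\in\pi(B)$. By Lemma 3(a), we may drop the terms of all components other than $A$ and $B$.

*Case 1: $A=B$.* By Lemma 3(b) and (1), the sum is at most

$$w(A)(O_j-S_j)\le(\tau+1)O_j-S_j.$$

*Case 2: $A\ne B$ and $\varphi(o)\notin A$.* Lemma 3(a) gives $\Delta_j(B)\le0$, so $w(B)\Delta_j(B)\le\Delta_j(B)$. By Lemma 3(b,c) and (1), the sum is at most

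$$2w(A)O_j+(O_j-S_j)\le(2\tau+3)O_j-S_j.$$

*Case 3: $A\ne B$ and $\varphi(o)\in A$.* By (2), $w(B)=w(A)+1$, and so $w(A)\le\tau$ by (1). By Lemma 3(b,d), the sum is at most

$$w(A)(3O_j+S_j)+(w(A)+1)(O_j-S_j)=(4w(A)+1)O_j-S_j.$$

Since $\tau\ge1$, the coefficient of $O_j$ is at most $4\tau+1$ in every case. □

*Proof* **[of Theorem 1].** Summing Lemma 4 over the clients shows that every feasible $\mathcal S$ satisfies

$$\Phi(\mathcal S)\le(4\tau+1)\,OPT+\sum_{A\in\mathbb A}w(A)\bigl(\Phi(\mathcal S)-\Phi(\mathcal S_A)\bigr). \tag{3}$$

If $\mathcal S$ is a $q$-local optimum with $q\ge\tau+1$, then by Lemma 2 no term of the sum is positive. □

*Proof* **[of Theorem 2].** We use the improvement threshold of Arya *et al.* [2]. Let $W=(\tau+1)k$ and $\delta=\epsilon/(4\tau+1+\epsilon)$. Run Algorithm 1 with $q=\tau+1$, but accept a neighbor $\mathcal X$ only if $\Phi(\mathcal X)<(1-\delta/W)\Phi(\mathcal S)$. The weights in (3) add up to at most $W$, so at termination

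$$\Phi(\mathcal S)\le(4\tau+1)\,OPT+\delta\,\Phi(\mathcal S).$$

This rearranges to $\Phi(\mathcal S)\le(4\tau+1+\epsilon)\,OPT$.

For the running time, scale the rational input so that all distances and penalties are integers. The algorithm stops if the cost is zero. From an initial cost $\Phi_0\ge1$, it therefore makes at most $1+(W/\delta)\ln\Phi_0$ moves. Each iteration examines $|\mathcal F|^{O(\tau^2)}$ neighbors. □

*Remark.* The analysis in [10] gives the smaller factor τ + 1 on the penalties paid by $\mathcal O$, and so does ours. If $O_j=p(j)$, then the component $A$ containing $s$ has $\Delta_j(A)\le p(j)-S_j=O_j-S_j$. All other terms in Lemma 4 are nonpositive, so the bound of Case 1 applies to $j$.
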